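# The Exact Escape Law for Distributed Off-Policy Value Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how long consensus-based gradient temporal difference algorithms with eligibility traces and a constant step size $\alpha$ remain near their equilibrium. Stanković, Beko and Stanković proved, assuming tightness of the estimates, that they remain there for $T_\alpha/\alpha$ iterations, with some unspecified $T_\alpha\to\infty$. We first prove tightness for the unprojected algorithms, provided the mean ordinary differential equation (ODE) has a unique equilibrium and the network forgets its past at a summable rate. The main contribution concerns the horizon. Under irreducibility, reward moment and nondegeneracy conditions, the estimates remain near the equilibrium if and only if $T_\alpha=o(\alpha^{1-\kappa})$, where $\kappa>1$ is the smallest tail index of the agents' traces. For stationary mixing networks and nonlattice trace multipliers, the escape time multiplied by $\alpha^\kappa$ converges to an exponential law, and we identify its rate. The exponent is computed from finite matrices and does not depend on the network. An example shows that all positive moments of the estimates can diverge while tightness holds.

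## 1 Introduction

*Consensus-based reinforcement learning* lets agents with different behavior policies evaluate one target policy by exchanging parameters with their neighbors. Suitable local recursions are the *gradient temporal difference* algorithms [2,3], often run with *eligibility traces* and a *constant step size*. Off-policy traces contain products of importance sampling ratios, and their recurring spikes can disrupt learning [4]. It is therefore natural to ask how long a good estimate survives.

Stanković, Beko and Stanković [1] introduced the distributed algorithms D1-GTD2($\lambda$) and D2-GTD2($\lambda$) and analyzed them by the methods of [3,5]. Their Theorems 1 and 2 assume that the estimates $X(n)$ are tight. They give weak convergence to a mean ODE with limit set $\bar\Sigma$. They also state that, whenever $\alpha n_\alpha\to\infty$, there are *some* $T_\alpha\to\infty$ such that, for every $\epsilon>0$,

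$$
p_\alpha(T_\alpha,\epsilon):=\mathbb P\Big\{\max_{0\le k\le T_\alpha/\alpha}\operatorname{dist}(X(n_\alpha+k),\bar\Sigma)>\epsilon\Big\}\to0\qquad(\alpha\to0).\tag{1}
$$

*Stability without projection* has since been proved for single-agent algorithms with off-policy traces and diminishing step sizes [6,7]. Finite-time moment bounds are known for distributed recursions with bounded coefficients [8,9], and for unbounded Markov noise under strong drift conditions [10]. Such bounds can fail for the present algorithms (Section 5). Constant-step stability without moments of the iterates is proved in [11] for least squares, where the update matrices are positive semidefinite. None of these results gives the horizon in (1).

*Escape under heavy-tailed noise* is well understood for independent, regularly varying inputs [12,13]. We take from that work the idea of separating rare large perturbations from periods of relaxation. Power tails of affine recursions go back to [14] and are treated for Markov coefficients in [15]. Exponential first passage laws for affine recursions with independent coefficients, and for Markov random walks, appear in [16,17]. In our problem a large perturbation is a dependent cluster of updates which multiplies the estimates while the network mixes them.

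We strengthen the theorems of [1] in three steps, under the assumptions stated below.

1. Tightness is proved rather than assumed (Theorem 1).
2. Property (1) holds exactly when $T_\alpha\alpha^{\kappa-1}\to0$ (Theorem 2).
3. If $T_\alpha\alpha^{\kappa-1}\to t$, then $p_\alpha(T_\alpha,\epsilon)\to1-e^{-\mu(\epsilon)t}$ for all but countably many $\epsilon$, with $0<\mu(\epsilon)<\infty$ (Theorem 3).

To our knowledge, the last two results are new even for one agent.

Section 2 defines the algorithms and the index $\kappa$. Section 3 contains the preliminary results, followed by the theorems and their proofs. Section 4 discusses design consequences and limitations, and Section 5 gives an example.

## 2 Distributed Gradient Algorithms with Eligibility Traces

### 2.1 The Setting and the Algorithms

Let $\mathcal S$ be a finite state space and $P$ the transition matrix of the target policy. Let $\gamma(s)\in[0,1]$ be discount factors, $\Gamma=\operatorname{diag}\{\gamma(s)\}$, and $\phi(s)\in\mathbb R^p$ feature vectors. Agent $i=1,\dots,N$ observes a Markov chain $S_i(n)$ with transition matrix $P^{(i)}$, and rewards $R_i(n+1)$. Given the states, the rewards are independent, have finite variance, and have laws depending only on the agent and the transition. Communication is described by random row-stochastic matrices $A(n)=[a_{ij}(n)]$. The $N$ agents' data and the sequence $\{A(n)\}$ are mutually independent.

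**(A1)** The matrix $I-P\Gamma$ is nonsingular, each $P^{(i)}$ is irreducible, and $P^{(i)}_{ss'}=0$ implies $P_{ss'}=0$.

Let $\rho_i(s,s')=P_{ss'}/P^{(i)}_{ss'}$, with $0/0=0$, and $\rho_i(n)=\rho_i(S_i(n),S_i(n+1))$. For parameters $\lambda_i(s)\in[0,1]$ put

$$
c_i(s,s')=\lambda_i(s')\gamma(s')\rho_i(s,s'),\qquad c_i[k,n]=\prod_{j=k}^{n-1}c_i(S_i(j),S_i(j+1)),
$$

and $d_i(n)=\rho_i(n)\{\phi(S_i(n))-\gamma(S_i(n+1))\phi(S_i(n+1))\}$. The local recursions are

$$
\begin{aligned}
e_i(n+1)&=c_i[n,n+1]\,e_i(n)+\phi(S_i(n+1)),\\
\theta_i'(n)&=\theta_i(n)+\alpha q_i\,d_i(n)e_i(n)^Tw_i(n),\\
w_i'(n)&=w_i(n)+\alpha q_i'\big[e_i(n)\{\rho_i(n)R_i(n+1)-d_i(n)^T\theta_i(n)\}-\phi(S_i(n))\phi(S_i(n))^Tw_i(n)\big],
\end{aligned}\tag{2}
$$

with weights $q_i>0$ and fixed initial values. Both algorithms set $\theta_i(n+1)=\sum_ja_{ij}(n)\theta_j'(n)$.

- In D1-GTD2($\lambda$), $q_i'=1$ and $w_i(n+1)=w_i'(n)$.
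- In D2-GTD2($\lambda$), $w_i(n+1)=\sum_ja_{ij}(n)w_j'(n)$. We take $q_i'=q_i$, which gives the mean ODE of [1, Theorem 2].

All results apply to both algorithms.

We write $|\cdot|$ for the maximum norm and the induced matrix norm. The constants $C<\infty$ and $\vartheta\in(0,1)$ may change from line to line, but do not depend on $\alpha$, on time indices or on truncation levels. The symbol $\mathbb E_n$ denotes conditioning on the states and rewards up to time $n$ and on $A(k)$, $k<n$. The symbols $\mathbb P_s,\mathbb E_s$ refer to a chain started at the state $s$. Finally, $o_P(1)$ denotes a term tending to zero in probability.

### 2.2 The Trace Index

With $\operatorname{spr}$ denoting the spectral radius, define

$$
K_i(t)=\big[P^{(i)}_{ss'}\,c_i(s,s')^t\big],\qquad \kappa_i=\sup\{t\ge1:\operatorname{spr}K_i(t)<1\},\qquad\kappa=\min_i\kappa_i.
$$

Since $K_i(1)\le P\Gamma$ entrywise, (A1) gives $\operatorname{spr}K_i(1)<1$, so $\kappa_i>1$ by continuity. We have $(K_i(t)^l\mathbf 1)_s=\mathbb E_s\,c_i[0,l]^t$. By Jensen's inequality, $(\operatorname{spr}K_i(t))^{1/t}$ is therefore nondecreasing in $t$. Thus $\operatorname{spr}K_i(t)<1$ on $[1,\kappa_i)$, and $\operatorname{spr}K_i(\kappa_i)=1$ if $\kappa_i<\infty$. We call agent $i$ *critical* if $\kappa_i=\kappa$.

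## 3 Stability and Escape Analysis

### 3.1 Preliminaries

#### 3.1.1 Tails and First Passage of the Traces

Let $f_i(0)=1+|e_i(0)|$ and

$$
f_i(n+1)=c_i[n,n+1]f_i(n)+1,\qquad f(n)=\max_if_i(n).
$$

Then $|e_i(n)|\le Cf_i(n)$ and $f_i(n+1)\le Cf_i(n)$. Assumptions labeled (B) are not needed for tightness.

**(B1)** We have $\kappa<\infty$, the matrix $K_i(1)$ is irreducible for each critical agent, and the rewards have a finite moment of some order $r_0>2\kappa$.

**Lemma 1.** *Let (A1) hold.*

*a) For $1\le r<\kappa_i$, we have $\mathbb E_nc_i[n,n+l]^r\le C\vartheta^l$ and $\mathbb E_nf_i(n+l)^r\le C(1+\vartheta^lf_i(n)^r)$.*

*b) Under (B1), $\sup_n\mathbb P\{f(n)>y\}\le Cy^{-\kappa}$. For critical $i$, also $\mathbb P_s\{\sum_{l\ge0}c_i[0,l]>y\}\le Cy^{-\kappa}$.*

**Proof:** The first bound in a) follows from $\operatorname{spr}K_i(r)<1$. The second follows by Minkowski's inequality from $f_i(n+l)=c_i[n,n+l]f_i(n)+\sum_{j=1}^lc_i[n+j,n+l]$.

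Let $i$ be critical, and let $v>0$ satisfy $K_i(\kappa)v=v$. Then

$$
v(S_i(l))\,c_i[0,l]^\kappa\quad\text{is a nonnegative martingale},\tag{3}
$$

so $\mathbb P_s\{\max_lc_i[0,l]>y\}\le Cy^{-\kappa}$. Put $U=\sum_lc_i[0,l]$, which has finite mean. Let $k$ be the first index at which the partial sum exceeds $y$. If $U>2y$ and all terms are at most $\eta y$, then $\sum_{l\ge k}c_i[k,l]>1/\eta$. The strong Markov property gives

$$
\mathbb P_s\{U>2y\}\le C(\eta y)^{-\kappa}+C\eta\,\mathbb P_s\{U>y\}.
$$

Choose $\eta$ with $2^\kappa C\eta\le1/2$. Iteration shows that $y^\kappa\mathbb P_s\{U>y\}$ is bounded.

Next, $f_i(n)\le f_i(0)\sum_{j\le n}c_i[j,n]$. Under the stationary initial law, this sum is distributed as a partial sum of $U$ for the reversed chain. The matrices of that chain are diagonally similar to $K_i(t)^T$, so the same bound applies. Another initial law costs only a constant factor. For noncritical agents use a) with $r=\kappa$. ∎

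**(B2)** For each critical agent, the logarithms of the nonzero products of $c_i$ along closed paths are not contained in any lattice $h\mathbb Z$.

We use the finite-state case of the Markov renewal theorem [18]. Consider a sum of a function of the transitions of a finite irreducible chain. Suppose that it has positive drift and that its values on closed paths lie in no lattice. Then the state and the overshoot at first passage above a level converge jointly in law as the level tends to infinity. The limit does not depend on the initial state, and the limiting overshoot has a density.

The next proof adapts the regeneration and change of measure methods of [16,17], with a perturbation step from nonlinear renewal theory [19].

**Lemma 2.** *Let (A1), (B1) and (B2) hold, let $i$ be critical, and let $\tau=\min\{n:f_i(n)>y\}$. There is a compactly supported measure $\nu_i$ on $\mathcal S\times\mathbb R^p$, of total mass $|\nu_i|\in(0,\infty)$, with the following property. As $y\to\infty$, the variables*

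$$
\tau/y^\kappa\qquad\text{and}\qquad(S_i(\tau),e_i(\tau)/y)
$$

*converge jointly in law to independent limits. The first is exponential with rate $|\nu_i|$, and the second has law $\nu_i/|\nu_i|$. This holds for every tight family of initial values.*

**Proof:** *Part 1.* Drop the index $i$ and fix a state $s_*$. Waiting for the first visit to $s_*$ preserves tightness. We may thus assume that $S(0)=s_*$ and that $(e(0),f(0))$ is deterministic and bounded in $y$.

Let $\hat{\mathbb P}$ be the law of the irreducible chain with transition probabilities $K(\kappa)_{ss'}v(s')/v(s)$. Its density process with respect to $\mathbb P$ is (3) divided by $v(s_*)$. Since $\hat{\mathbb E}\,c[0,n]^{1-\kappa}\le C\,\mathbb E\,c[0,n]\le C\vartheta^n$, the product $c[0,n]$ grows exponentially under $\hat{\mathbb P}$. Under $\mathbb P$ it tends to zero.

Let $0=t_0<t_1<\cdots$ be the visits to $s_*$, and let $D_k=\sum_{t_{k-1}<j\le n\le t_k}c[j,n]$. Return times have geometric tails under both laws. Changing measure on $[j,n]$ therefore gives $\mathbb E\{c[j,n]^\kappa;\,t_1\ge n\}\le C\vartheta^n$, so $D_1\in L^\kappa$ by Minkowski's inequality.

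Also $\mathbb E\,c[0,t_1]^\kappa=1$. The variable $c[0,t_1]$ is not constant, because $c[0,n]\to0$, and hence $\mathbb E\,c[0,t_1]<1$. Let $\sigma$ be the first $t_k$ with $c[0,t_k]\le1/2$. Then

$$
\mathbb P\{\sigma>t_k\}\le C\vartheta^k,\qquad\mathbb E\sigma<\infty,\qquad\mathbb E\{D_k^\kappa;\,\sigma>t_{k-1}\}\le C\vartheta^k.\tag{4}
$$

Repeating the definition of $\sigma$ splits the state path into i.i.d. cycles. Let $\xi_j$ be the value of $(e,f)$ at the start of cycle $j\ge0$. Since $c[t_k,\sigma]\le1$ for $t_k\le\sigma$, (4) shows that $\xi_{j+1}=a_j\xi_j+b_j$, with i.i.d. pairs $(a_j,b_j)$, $0\le a_j\le1/2$ and $b_j\in L^\kappa$. Consequently $\xi_j-\tilde\xi_j\to0$ in $L^\kappa$, where $\tilde\xi_j$ is the stationary ergodic solution of this recursion.

*Part 2.* For bounded continuous $g\ge0$ define

$$
m_g^y(\xi_0)=y^\kappa\,\mathbb E\{g(S(\tau),e(\tau)/y);\ \tau<\sigma\}.
$$

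If $\tau<\sigma$ and $c[0,\tau]=0$, the zero factor occurred during the current excursion from $s_*$. Then $D_k>y$ for some $k$ with $\sigma>t_{k-1}$. This has probability at most $C\,\mathbb P\{D_1>y\}=o(y^{-\kappa})$, uniformly in $\xi_0$.

On the remaining event we change measure. Put $\hat f(n)=f(n)/c[0,n]$ and $\hat e(n)=e(n)/c[0,n]$. Under $\hat{\mathbb P}$ both have finite limits, and $\hat f(n)=f(0)+\sum_{j=1}^n1/c[0,j]$ is increasing. We obtain

$$
m_g^y(\xi_0)=\hat{\mathbb E}\Big\{\frac{v(s_*)}{v(S(\tau))}\Big(\frac y{f(\tau)}\Big)^\kappa\hat f(\tau)^\kappa\,g\Big(S(\tau),\frac{f(\tau)}y\frac{\hat e(\tau)}{\hat f(\tau)}\Big);\ \tau<\sigma\Big\}+o(1).\tag{5}
$$

Moreover, $\sup_{n<\sigma}\hat f(n)\le f(0)+\sum_k1_{\{\sigma>t_{k-1}\}}D_k/c[0,t_k]$. By (4) and the change of measure, this sum belongs to $L^\kappa(\hat{\mathbb P})$. Hence the integrand in (5) is dominated, and $m_g^y(\xi_0)\le C_gf(0)^\kappa$.

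Fix $\eta>0$. For large $n_1$, with $\hat{\mathbb P}$-probability close to one,

$$
c[0,n]\hat f(n_1)\le f(n)\le(1+\eta)\,c[0,n]\hat f(n_1)\qquad\text{for all }n\ge n_1.
$$

For large $y$, the time $\tau$ then lies between the passage times of $c[0,n]\hat f(n_1)$ above $y/(1+\eta)$ and above $y$. These coincide unless the logarithmic overshoot at the first is at most $\log(1+\eta)$.

Apply the Markov renewal theorem conditionally on the first $n_1$ steps. Then let $n_1\to\infty$ and $\eta\to0$. It follows that $(S(\tau),f(\tau)/y)$ converges in $\hat{\mathbb P}$-law and is asymptotically independent of $(\hat e(\infty),\hat f(\infty),1_{\{\sigma=\infty\}})$. So (5) has a limit $m_g(\xi_0)$.

The argument also applies along convergent sequences of initial values. Thus $m_g$ is continuous and the convergence is locally uniform. Finally, $m_1>0$, because a random walk drifting to $+\infty$ stays nonnegative with positive probability, so that $\hat{\mathbb P}\{\sigma=\infty\}>0$.

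*Part 3.* Let $\bar m_g=\mathbb E\,m_g(\tilde\xi_0)$. Parts 1 and 2 and the ergodic theorem give

$$
y^{-\kappa}\sum_{j\le uy^\kappa}m_g^y(\xi_j)\to u\,\bar m_g\quad\text{in }L^1.
$$

By monotonicity in $u$, the supremum of the error over bounded $u$ also tends to zero in $L^1$. Let $I$ be the index of the cycle containing $\tau$. The event $\{I\ge j\}$ is known at the start of cycle $j$, so

$$
\mathbb E\{g(S(\tau),e(\tau)/y);\,I\le ty^\kappa\}=y^{-\kappa}\,\mathbb E\sum_{j\le I\wedge ty^\kappa}m_g^y(\xi_j)=\bar m_g\int_0^t\mathbb P\{I>uy^\kappa\}\,du+o(1).
$$

For $g=1$, Gronwall's inequality yields $\mathbb P\{I>ty^\kappa\}\to e^{-\bar m_1t}$. For general $g$ the left side then tends to $(\bar m_g/\bar m_1)(1-e^{-\bar m_1t})$. Since $\tau/I\to\mathbb E\sigma$ in probability, the lemma holds with $\int g\,d\nu_i=\bar m_g/\mathbb E\sigma$. The support is compact because $|e(\tau)|\le Cy$. ∎

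#### 3.1.2 The Consensus Scheme

**(A2)** There is $a_0>0$ such that all diagonal entries and all nonzero entries of $A(n)$ are at least $a_0$.

**(A3)** The communication graph is strongly connected.

**(A4)** There are $p_0>0$ and $n_0$ such that, for each arc $j\to i$ and each $n$, the conditional probability at time $n$ that $a_{ij}(k)>0$ for some $k\in[n,n+n_0]$ is at least $p_0$.

Let $\Psi(n|k)=A(n)\cdots A(k)$ and $\Psi(k-1|k)=I$. The following facts are standard [1,5].

**Lemma 3.** *Under (A2)–(A4), $\Psi(n|k)\to\mathbf 1\psi(k)^T$ w.p.1, where $\psi(k)$ is a random probability vector with $\mathbb E\psi_j(k)\ge1/C$. The quantities $\omega(n,k)=|\Psi(n-1|k)-\mathbf 1\psi(k)^T|\le2$ satisfy $\mathbb E_k\,\omega(n,k)\le C\vartheta^{n-k}$.*

**Proof:** Fix $j$ and put $n_1=N(n_0+1)$. With conditional probability at least $p_0^N$, the arcs of a spanning tree rooted at $j$ are used in outward order during $[k,k+n_1)$. All entries in column $j$ of $\Psi(k+n_1-1|k)$ are then at least $a_0^{n_1}$. This forces $\psi_j(k)\ge a_0^{n_1}$. Each such factor also contracts the diameter of the set of rows by $1-a_0^{n_1}$, and no stochastic factor increases it. ∎

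**(A5)** There are a vector $\bar\psi$ and a summable deterministic sequence $\beta_l$ such that $|\mathbb E_k\psi(n)-\bar\psi|\le\beta_{n-k}$ w.p.1 for $n\ge k$.

By Lemma 3, all $\bar\psi_i$ are positive.

#### 3.1.3 The Global Error Model

Stack the $\theta_i(n)$, followed by the $w_i(n)$, in $X(n)$. Then

$$
X(n+1)=\mathcal A(n)\{X(n)+\alpha[B(n)X(n)+b(n)]\},
$$

where $B(n)$ and $b(n)$ are read off from (2). For D1 put

$$
\mathcal A(n)=\operatorname{diag}\{A(n)\otimes I_p,I_{Np}\},\quad J=\operatorname{diag}\{\mathbf 1\otimes I_p,I_{Np}\},\quad\Pi(n)=\operatorname{diag}\{\psi(n)^T\otimes I_p,I_{Np}\}.
$$

For D2, replace each second block by a copy of the first. These matrices have norm one, $|Jz|=|z|$, and

$$
\mathcal A(n)J=J,\qquad\Pi(n)J=I,\qquad\Pi(n+1)\mathcal A(n)=\Pi(n).
$$

Let $\bar B,\bar b$ be the Cesàro limits of $\mathbb EB(n),\mathbb Eb(n)$. Their existence is known [3] and is also shown in the proof of Lemma 4. Let $\bar\Pi$ be $\Pi(n)$ with $\psi(n)$ replaced by $\bar\psi$. The mean ODE of [1] is $\dot z=Qz+\bar\Pi\bar b$, where $Q=\bar\Pi\bar BJ$.

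**(A6)** The mean ODE has a unique equilibrium $\bar z$, that is, $Q$ is nonsingular.

**Remark 1.** Assumptions (A1)–(A4) are those of [1]. Assumption (A5) strengthens the $L^1$ condition, without a rate, used there. It holds for constant matrices, for i.i.d. gossip with failures, and for switching by a finite ergodic Markov chain. Assumption (A6) is additional, since [1] allows a set of equilibria. We have also made independence between the agents explicit. No assumption is made on the estimates.

Under these assumptions $Q$ is Hurwitz. To see this, let $-G_i$ and $H_i$ be the long-run means of $e_id_i^T$ and $\phi(S_i)\phi(S_i)^T$. For D1, $Q$ maps $(\theta,(w_i)_i)$ to

$$
\Big(-\sum_i\bar\psi_iq_iG_i^Tw_i,\ (G_i\theta-H_iw_i)_i\Big).
$$

By (A6) the features span $\mathbb R^p$, so each $H_i$ is positive definite. In the inner product with block weights $1$ and $\bar\psi_iq_i$, we have $\operatorname{Re}\langle z,Qz\rangle=-\sum_i\bar\psi_iq_iw_i^*H_iw_i$. An eigenvector whose eigenvalue has nonnegative real part therefore has all $w_i=0$. The first block then forces the eigenvalue to be zero, contrary to (A6). For D2 the same argument applies with a single $w$ and the matrices $\sum_i\bar\psi_iq_iG_i$ and $\sum_i\bar\psi_iq_iH_i$.

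Put $\bar X=J\bar z$, so that $\bar\Sigma=\{\bar X\}$. With $Y(n)=X(n)-\bar X$ and $u(n)=B(n)\bar X+b(n)$,

$$
Y(n+1)=\mathcal A(n)\{Y(n)+\alpha[B(n)Y(n)+u(n)]\}.\tag{6}
$$

We have $|B(n)|+|u(n)|\le CF(n)$, where $F(n)=\sum_if_i(n)(1+|R_i(n+1)|)$. Let $\bar F$ be the long-run mean of $F$. We measure the noise on $[n,n+m)$ by

$$
\begin{aligned}
\Delta(n,m)=\max_{n\le l\le n+m}\Big\{&\Big|\sum_{k=n}^{l-1}(\Pi(k)B(k)J-Q)\Big|+\Big|\sum_{k=n}^{l-1}\Pi(k)u(k)\Big|\\
&+\Big|\sum_{k=n}^{l-1}(F(k)-\bar F)\Big|+\sum_{k=n}^{l-1}(\omega(l,k)+\omega(k,n))F(k)\Big\}.
\end{aligned}
$$

Let $\Delta_y(n,m)$ be the same maximum restricted to $l\le\min\{k\ge n:f(k)>y\}$.

**Lemma 4.** *Let (A1)–(A6) hold.*

*a) For $1<r<\min(\kappa,2)$, $\ \mathbb E_n\Delta(n,m)^r\le C(m+f(n)^r)$.*

*b) Under (B1), for $0<\eta\le1$, $\ \mathbb E\,\Delta_{\eta m}(n,m)^{r_0}\le C\eta^{r_0/2-\kappa}m^{r_0+1-\kappa}$.*

**Proof:** *Part 1.* For $y\le\infty$, let $\tau=\min\{k\ge n:f(k)>y\}\wedge(n+m)$ and $V^2=\sum_{k=n}^{\tau-1}f(k)^2$. Suppose that the rewards have a moment of order $r'\ge2$. Using classical martingale decompositions, we show that

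$$
\mathbb E_n\Delta_y(n,m)^r\le C\,\mathbb E_nV^r,\qquad1<r\le r'.\tag{7}
$$

Recall that $\bar\Pi(\bar B\bar X+\bar b)=0$. Each entry of the summands in the first three sums is therefore a finite sum of terms $\chi(k)\zeta(k)-\bar\chi\bar\zeta$. Here $\chi(k)$ is $1$ or $\psi_i(k)$, bars denote long-run means, and $\zeta(k)=g_0+g_1x(k)$. The scalar $x(k)$ is $f_i(k)$ or a coordinate of $e_i(k)$. The coefficients $g_0,g_1$ are functions of $(S_i(k),S_i(k+1),R_i(k+1))$, of at most linear growth in the reward. Let the superscript $\circ$ denote averaging over the reward, and write

$$
\chi\zeta-\bar\chi\bar\zeta=\chi(\zeta-\zeta^\circ)+(\chi-\bar\chi)\zeta^\circ+\bar\chi(\zeta^\circ-\bar\zeta).
$$

For the first term, condition also on all states and on the network. The summands are independent and centered, with $L^{r'}$ norms at most $Cf(k)$. The Burkholder and Minkowski inequalities bound the $L^{r'}$ norm of the maximal partial sum by $CV$.

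For the second term, condition on the states, so that $\zeta^\circ(k)1_{\{k<\tau\}}$ is fixed. In the filtration of the network,

$$
\psi(k)-\bar\psi=(\mathbb E_n\psi(k)-\bar\psi)+\sum_{j\ge n}(\mathbb E_{j+1}-\mathbb E_j)\psi(k).
$$

The first part contributes at most $CV\sum_l\beta_l$. The $j$th difference has conditional $L^{r'}$ norm at most $\beta_{k-j-1}+\beta_{k-j}$ for $j<k$. For $j\ge k$, Lemma 3 bounds this norm by $C\vartheta^{j-k}$. For each fixed lag $j-k$, the sum over $k$ is a martingale. Burkholder's inequality and summation over the lags again give $CV$.

For the third term, write $x(k+1)=c_i[k,k+1]x(k)+\varphi(S_i(k+1))$, and define

$$
h_1=(I-K_i(1))^{-1}(\mathbb E_sg_1^\circ)_{s\in\mathcal S}.
$$

By irreducibility, there are a function $h_0$ and a constant $\bar\zeta$ with

$$
h_0(s)-(P^{(i)}h_0)(s)=\mathbb E_s\{g_0^\circ+h_1(S_i(1))\varphi(S_i(1))\}-\bar\zeta.
$$

Set $h(k)=h_0(S_i(k))+h_1(S_i(k))x(k)$. Then $\zeta^\circ(k)-\bar\zeta+h(k+1)-h(k)$ is a martingale difference. This difference, $h(k)$ and $h(k+1)$ are all bounded by $Cf(k)$. In particular, $\bar\zeta$ is the Cesàro limit of $\mathbb E\zeta(k)$, and Burkholder's inequality gives the bound (7) for this term.

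Finally, given the states, $\sum_{k<\tau}\omega(k,n)F(k)$ has $L^{r'}$ norm at most $CV$ by Lemma 3. So does the right side of

$$
\max_{l\le\tau}\sum_{k=n}^{l-1}\omega(l,k)F(k)\le\sum_{j\ge1}\Big(\sum_{k=n}^{\tau-1}\omega(k+j,k)^2F(k)^2\Big)^{1/2}.
$$

This proves (7).

*Part 2.* For a), take $y=\infty$ and use $V^r\le\sum_kf(k)^r$ and Lemma 1a.

For b), put $y=\eta m$, $\Delta_y=\Delta_y(n,m)$ and $f_*=\max_{n\le k<\tau}f(k)$, with $f_*=0$ if $\tau=n$. Lemma 1b gives $\mathbb Ef_*^t\le Cmy^{t-\kappa}$ for $t>\kappa$. Also $V^2\le f_*(\bar Fm+\Delta_y)$. By (7) and the Cauchy–Schwarz inequality,

$$
\mathbb E\Delta_y^{r_0}\le Cm^{r_0/2}\,\mathbb Ef_*^{r_0/2}+C(\mathbb Ef_*^{r_0})^{1/2}(\mathbb E\Delta_y^{r_0})^{1/2}.
$$

The left side is finite by (7). It is therefore at most $Cm^{r_0/2}\mathbb Ef_*^{r_0/2}+C\,\mathbb Ef_*^{r_0}$, which gives b). ∎

Fix $T\ge1$ with $|e^{QT}|\le e^{-5}$. Put $L=\lceil T/\alpha\rceil$ and $\Lambda=I+\alpha Q$. For small $\alpha$, we have $|\Lambda^L|\le e^{-4}$ and $\sup_l|\Lambda^l|\le C$.

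Call a time interval *$\epsilon'$-regular* if it can be cut into pieces of length at most $L$ such that:

- every piece has $\alpha\Delta\le\epsilon'$;
- every piece other than the first and the last has the form $[k,k+L)$, with $\omega(k+L,k)\le\epsilon'$.

**Lemma 5.** *Let (A1)–(A6) hold and let $\alpha$ be small. Let $m\le L$ and $\delta=\alpha\Delta(n,m)$. For any value of $Y(n)$, any $z$, and $n\le l\le n+m$,*

$$
|Y(l)-J\Lambda^{l-n}z|\le(|\Lambda^{l-n}|+\omega(l,n))\,|Y(n)-Jz|+C\delta e^{C\delta}(1+|Y(n)|).\tag{8}
$$

*If $\epsilon'$ is sufficiently small, then throughout an $\epsilon'$-regular interval starting at $n$, including its endpoint,*

$$
|Y(l)-J\Lambda^{l-n}z|\le C2^{-(l-n)/L}|Y(n)-Jz|+C\epsilon'(1+|z|).\tag{9}
$$

**Proof:** Since $\alpha\sum_kF(k)\le C+\delta$, (6) gives $1+|Y(l)|\le Y_*:=Ce^{C\delta}(1+|Y(n)|)$.

Let $Z(l)=\Pi(l)Y(l)$ and $D(l)=Y(l)-JZ(l)$. The matrix $\Omega(l,k)=\mathcal A(l-1)\cdots\mathcal A(k)-J\Pi(k)$ has norm $\omega(l,k)$ and satisfies $\Omega(l,k)J=0$. Iterating (6), we get

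$$
D(l)=\Omega(l,n)(Y(n)-Jz)+\alpha\sum_{k=n}^{l-1}\Omega(l,k)(B(k)Y(k)+u(k)).
$$

Hence $|D(l)|\le\omega(l,n)|Y(n)-Jz|+C\delta Y_*$. The case $z=0$ also gives $\alpha\sum_lF(l)|D(l)|\le C\delta(1+\delta)Y_*$. Further,

$$
Z(l+1)=\Lambda Z(l)+\alpha(\Pi(l)B(l)J-Q)Z(l)+\alpha\Pi(l)u(l)+\alpha\Pi(l)B(l)D(l).
$$

Since $|Z(l+1)-Z(l)|\le C\alpha F(l)Y_*$, the total variation of $Z$ is at most $C(1+\delta)Y_*$. Summation by parts thus bounds the partial sums of the last three terms by $C\delta(1+\delta)Y_*$.

The sequence $\Lambda^j$, $j\le L$, has bounded variation. A second summation by parts gives $|Z(l)-\Lambda^{l-n}Z(n)|\le C\delta(1+\delta)Y_*$. As $|Z(n)-z|\le|Y(n)-Jz|$, (8) follows.

For (9), apply (8) on the piece starting at $k$, with $\Lambda^{k-n}z$ in place of $z$. Across an inner piece, the deviation is multiplied by at most $e^{-4}+C\epsilon'\le1/2$. Within any piece it is multiplied by at most $C$. In both cases the additive error is at most $C\epsilon'(1+|z|)$. ∎

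### 3.2 Main Theorems and Proofs

Theorem 1 supplies the tightness assumed in [1]. Theorem 2 determines the admissible horizons, and Theorem 3 gives the limit of the probability in (1) at the critical scale.

**Theorem 1.** *Let (A1)–(A6) hold and let $1<r<\min(\kappa,2)$. There are $\alpha_*>0$ and $C$ such that, for all $\alpha\le\alpha_*$, $n\ge0$ and $x\ge2$,*

$$
\mathbb P\Big\{|X(n)-\bar X|>x\big(e^{-\alpha n/C}|X(0)-\bar X|+\alpha^{1-1/r}\big)\Big\}\le C(\log x)^{1-r}.
$$

*In particular, $\{X(n):n\ge0,\ \alpha\le\alpha_*\}$ is tight, and $X(n_\alpha)\to\bar X$ in probability whenever $\alpha\to0$ and $\alpha n_\alpha\to\infty$.*

**Proof:** Put $M=\lfloor n/L\rfloor$, $k_j=n-jL$ for $0\le j\le M$, and $k_{M+1}=0$. Let $\delta_j$ be the value of $\alpha\Delta$ on $[k_j,k_{j-1})$. On this interval, (6) defines an affine map $Y(k_{j-1})=\mathcal T_jY(k_j)+U_j$.

Take $z=0$ in (8), first with a zero initial value and then with initial values tending to infinity. This gives $|U_j|\le C\delta_je^{C\delta_j}$ and $|\mathcal T_j|\le Ce^{C\delta_j}$. For $j\le M$ it also gives

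$$
\ell_j:=\log^+(e^4|\mathcal T_j|)\le C(\delta_j+\omega(k_{j-1},k_j)).
$$

Although $\delta_j$ depends on future communications, $\ell_j$ is known at time $k_{j-1}$. By Lemmas 1, 3 and 4a, for small $\alpha$,

$$
\mathbb E\delta_j^r\le C\alpha^{r-1},\qquad\mathbb E_{k_j}\ell_j\le C\alpha^{1-1/r}+C_1\alpha f(k_j),\qquad\mathbb E_{k_j}f(k_{j-1})\le C+\tfrac12f(k_j).
$$

The variables $\ell_j'=\ell_j+2C_1\alpha(f(k_{j-1})-f(k_j))$ are therefore bounded in $L^r$, and $\mathbb E_{k_j}\ell_j'\le1$ for small $\alpha$. With $W_j=\sum_{h=1}^j(\ell_h'-\mathbb E_{k_h}\ell_h')$, we have

$$
\sum_{h=1}^j\ell_h\le j+W_j+2C_1\alpha f(k_j).
$$

Put $V_j=|W_j|+2C_1\alpha f(k_j)+C\delta_{j+1}$ and $V_*=\max_{0\le j\le M}(V_j-j/2)$. Composing the affine maps yields

$$
|Y(n)|\le Ce^{V_*}\Big(e^{-2M}|Y(0)|+\sum_{j=0}^Me^{-2j}\delta_{j+1}\Big).\tag{10}
$$

Each $W_j$ with $j<2^h$ is a difference of two values of one martingale with at most $2^h$ increments. Since $r\le2$, Burkholder's inequality and the moment bounds above give $\mathbb E\max_{j<2^h}V_j^r\le C2^h$. Splitting the indices into dyadic ranges, we get for $x\ge1$

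$$
\mathbb P\{V_*>x\}\le C\sum_{h\ge0}2^h(x+2^h)^{-r}\le Cx^{1-r}.
$$

Thus $Ce^{V_*}\le\sqrt x$ except with probability $C(\log x)^{1-r}$. The sum in (10) has mean at most $C\alpha^{1-1/r}$, and Markov's inequality completes the proof. ∎

For the lower bound we require that large traces actually disturb the estimates.

**(B3)** Some $\theta_+$ satisfies $\phi(s)^T\theta_+\ge1$ for all $s$. Some critical agent has a nonconstant reward law on a transition $(s_0,s_1)$ with $P_{s_0s_1}>0$.

The first condition holds for positive radial basis features, and whenever constants can be represented.

**Theorem 2.** *Let (A1)–(A6) and (B1) hold, and let $\epsilon>0$. There is $C_\epsilon$ such that the following holds whenever $\alpha\to0$ and $\alpha n_\alpha\to\infty$.*

*a) For any $T_\alpha\ge0$, $\ p_\alpha(T_\alpha,\epsilon)\le C_\epsilon T_\alpha\alpha^{\kappa-1}+o(1)$.*

*b) Under (B3), if $T_\alpha\alpha^{\kappa-1}\to t\in(0,\infty]$, then $\liminf p_\alpha(T_\alpha,\epsilon)\ge1-e^{-t/C_\epsilon}$.*

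*Consequently, under (B3), property (1) holds if and only if $T_\alpha=o(\alpha^{1-\kappa})$.*

**Proof:** *Part 1.* Cover the window $[n_\alpha,n_\alpha+T_\alpha/\alpha]$ by at most $T_\alpha+1$ consecutive blocks of length $L$, starting at $n_\alpha$. We call them the *grid blocks*. Fix a small $\epsilon'$.

By Lemma 1b, $f$ exceeds $L$ in a given block with probability at most $CL^{1-\kappa}$. Otherwise $\Delta=\Delta_L$ on that block. By Lemma 4b,

$$
\mathbb P\{\alpha\Delta_L>\epsilon'\}\le C(\epsilon')^{-r_0}\alpha^{\kappa-1}.
$$

The condition $\omega\le\epsilon'$ fails on the block with probability at most $C\vartheta^L/\epsilon'$. The whole window is therefore $\epsilon'$-regular, except with probability $C_{\epsilon'}(T_\alpha+1)\alpha^{\kappa-1}$.

On a regular window, (9) with $z=0$ gives $\max|Y|\le C|Y(n_\alpha)|+C\epsilon'$. Choose $C\epsilon'<\epsilon/2$ and apply Theorem 1. This proves a).

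*Part 2.* It suffices to treat $t<\infty$. Let $i$ be the agent in (B3). For $n\ge1$ we have $\theta_+^Te_i(n)\ge1+c_i[0,n]\theta_+^Te_i(0)$. With probability tending to one, therefore, $\theta_+^Te_i(n_\alpha)\ge1/2$. This inequality then persists for all later times, and we work on this event.

Put $y=K/\alpha$, with $K$ chosen below. Fix $\eta\in(0,1)$ with $\eta^\kappa\max v\le\frac12\min v$. Perform successive trials from time $n_\alpha$. A trial starting at $k$ waits until $c_i[k,\cdot]$ leaves $[\eta,y]$. Optional stopping in (3) shows that the exit is upward with conditional probability at least $y^{-\kappa}/C$.

After a downward exit the trial ends. After an upward exit, select a shortest path with positive multipliers from the current state to $s_0$, and append $(s_0,s_1)$. The trial continues for the length of this path. The chain follows the path with probability at least $1/C$. In that case, at the time $l$ of its last transition, $|e_i(l)|\ge y/C$.

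Now condition on everything except $R_i(l+1)$. By (2) and (A2), $w_i(l+1)$ is affine in this reward, with slope of norm at least $K/C$. So $|Y(l+1)|\le\epsilon$ confines the reward to an interval of length $C\epsilon/K$. A nonconstant law gives all sufficiently short intervals a mass uniformly smaller than one. Fix $K$ accordingly. Each trial then produces an escape with conditional probability at least $\alpha^\kappa/C_\epsilon$.

By Lemma 1a, the trial durations have conditional geometric tails, uniformly in $y$. By Chebyshev's inequality for martingales, $\lfloor t\alpha^{-\kappa}/C\rfloor$ trials finish within the window with probability tending to one. They all fail with probability at most $e^{-t/C_\epsilon}+o(1)$. This proves b). The last assertion follows by passing to subsequences. ∎

**(B4)** The sequence $\{A(n)\}$ is stationary and strongly mixing.

To express the escape rate, we describe the response of the network to one *pulse* of a trace. Let $\mathcal N_i(n,X)e_i(n)$ be the part of $B(n)X+b(n)$ containing the trace of agent $i$. Thus $\mathcal N_i(n,X)x$ has $\theta_i$-component $q_id_i(n)x^Tw_i$, has $w_i$-component $q_i'x\{\rho_i(n)R_i(n+1)-d_i(n)^T\theta_i\}$, and is zero elsewhere. For $x\in\mathbb R^p$, consider the recursion

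$$
Y^\circ(0)=0,\qquad Y^\circ(l+1)=\mathcal A(l)\big\{Y^\circ(l)+c_i[0,l]\,\mathcal N_i(l,\bar X+Y^\circ(l))\,x\big\},\tag{11}
$$

which does not contain $\alpha$.

Since $\sum_lc_i[0,l](1+|R_i(l+1)|)<\infty$ w.p.1, the solution is bounded and its inputs are summable. By Lemma 3 and dominated convergence, $Y^\circ(l)$ tends w.p.1 to a limit $Jz^\circ$, uniformly for $x$ in compact sets. The *height* of the pulse, including the subsequent motion along the ODE, is

$$
\mathcal H_i(x)=\max\Big\{\sup_{l\ge0}|Y^\circ(l)|,\ \sup_{u\ge0}|e^{Qu}z^\circ|\Big\}.
$$

With $\nu_i$ from Lemma 2, define

$$
\mu_\eta(\epsilon)=\eta^{-\kappa}\sum_{i\ \mathrm{critical}}\int\mathbb P_s\{\mathcal H_i(\eta x)>\epsilon\}\,\nu_i(ds,dx).\tag{12}
$$

**Theorem 3.** *Let (A1)–(A6) and (B1)–(B4) hold. There is a nonincreasing function $\mu:(0,\infty)\to(0,\infty)$ with the following properties at each of its continuity points $\epsilon$. First, $\mu(\epsilon)=\lim_{\eta\to0}\mu_\eta(\epsilon)$. Second, if $\alpha n_\alpha\to\infty$ and $T_\alpha\alpha^{\kappa-1}\to t\in[0,\infty]$, then*

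$$
\lim_{\alpha\to0}p_\alpha(T_\alpha,\epsilon)=1-e^{-\mu(\epsilon)t}.
$$

*Equivalently, $\alpha^\kappa\min\{k\ge0:|X(n_\alpha+k)-\bar X|>\epsilon\}$ converges in law to the exponential distribution with rate $\mu(\epsilon)$.*

**Proof:** Theorem 2 covers $t=0$ and $t=\infty$, so let $0<t<\infty$. Denote by $\mathcal E_\alpha$ the maximum of $|Y|$ over the window. In Parts 1 and 2, a small $\eta>0$ is fixed and $\alpha\to0$. The constants $C$ do not depend on $\eta$.

*Part 1.* We first find the limiting law of the pulses. Put $y=\eta/\alpha$, $\ell=\lceil\log^2\alpha\rceil$, and

$$
\varrho_0=n_\alpha,\qquad\tau_j=\min\{n\ge\varrho_{j-1}:f(n)>y\},\qquad\varrho_j=\tau_j+\ell.
$$

Let $i_j$ be the first agent with $f_{i_j}(\tau_j)>y$. Since $f(\tau_j)\le Cy+f(\varrho_{j-1})$ and $y\vartheta^\ell\to0$, Lemma 1a shows by induction that $f(\varrho_j)$ is tight for each $j$.

Given their history at $\varrho_{j-1}$, the agents evolve independently. For a noncritical agent, Lemma 1a with $r\in(\kappa,\kappa_i)$ and a union bound show that its passage time divided by $y^\kappa$ tends to infinity in probability. For critical agents we apply Lemma 2.

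It follows that the waiting times $\alpha^\kappa(\tau_j-\varrho_{j-1})$ converge jointly to i.i.d. exponential variables with rate $\eta^{-\kappa}\sum_i|\nu_i|$. The marks $(i_j,S_{i_j}(\tau_j),e_{i_j}(\tau_j)/y)$ converge with them to independent i.i.d. variables, with law proportional to $\nu_i(ds,dx)$. In particular, the number of $\tau_j$ in the window is tight. Each agent's passage time is conditionally independent of the other agents, so Lemma 1a also gives

$$
\sum_{k\ne i_j}f_k(\tau_j)\quad\text{is tight}.\tag{13}
$$

Construct $Y_j^\circ$, $z_j^\circ$ and the height $\mathcal H_{(j)}$ from (11), using the data after $\tau_j$, the agent $i_j$ and $x_j=\alpha e_{i_j}(\tau_j)$. Put $U_j=|x_j|\sum_lc_{i_j}[\tau_j,\tau_j+l]$.

Fix $h$. The $h$ transitions and rewards following $\tau_j$ are those of a fresh chain started at $S_{i_j}(\tau_j)$, and they are complete before $\varrho_j$. The times $\tau_j$ are independent of the network, and their gaps tend to infinity. By (B4), the network segments of length $h$ at these times are asymptotically i.i.d. and independent of the agents.

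The truncated height

$$
\max\Big\{\max_{l\le h}|Y^\circ(l)|,\ \sup_{u\ge0}|e^{Qu}\bar\Pi Y^\circ(h)|\Big\}
$$

is a continuous function of $x$ and of these finitely many data. As $h\to\infty$, it tends w.p.1 to $\mathcal H_i(x)$, uniformly on compact sets of $x$. The law of the data after $\tau_j$, given the mark, does not depend on $\alpha$. Hence the truncation error is small in probability uniformly in $\alpha$. The same holds for the truncated sum in $U_j$.

Let $\mathcal H^*$ and $U^*$ be the maxima of $\mathcal H_{(j)}$ and $U_j$ over the $\tau_j$ in the window, with empty maxima equal to zero. We have shown that they converge in law to the maxima $\mathcal H^\eta$ and $U^\eta$ of the marks of a Poisson process on $[0,t]$. By (12), Lemma 1b and the compact support of $\nu_i$,

$$
\mathbb P\{\mathcal H^\eta\le\epsilon\}=e^{-t\mu_\eta(\epsilon)},\qquad\mathbb P\{U^\eta>K\}\le Ct\eta^{-\kappa}(\eta/K)^\kappa=CtK^{-\kappa}.\tag{14}
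$$

*Part 2.* We now compare the algorithm with its pulses. Put $\epsilon'=\eta^{(r_0/2-\kappa)/(2r_0)}$. Let $\mathcal G$ be the event that

- every grid block has $\alpha\Delta_y\le\epsilon'$ and $\omega\le\epsilon'$;
- $\alpha\Delta(\varrho_j,L)\le\epsilon'$ for every $\tau_j$ in the window.

The second requirement has probability tending to one, by Lemma 4a applied at the stopping times $\varrho_j$. Since $y\le\eta L$, Lemmas 3 and 4b give

$$
\limsup_{\alpha\to0}\mathbb P(\mathcal G^c)\le Ct(\epsilon')^{-r_0}\eta^{r_0/2-\kappa}=Ct\,\eta^{(r_0/2-\kappa)/2}.\tag{15}
$$

We work on $\mathcal G$. Cutting at the grid points shows that each interval $[\varrho_{j-1},\tau_j)$, restricted to the window, is $\epsilon'$-regular. By Part 1, the lengths of these intervals divided by $L$ tend to infinity in probability. This includes the last one, since the limiting arrival times have densities.

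By (9) with $z=0$ and Theorem 1, $|Y|\le C\epsilon'+o_P(1)$ up to time $\tau_1$. More generally, if $Y(\varrho_{j-1})$ is bounded in probability, then

$$
|Y(\tau_j)|\le C\epsilon'+o_P(1).\tag{16}
$$

For $n\in[\tau_j,\varrho_j)$, the update in (6) consists of the pulse input $c_{i_j}[\tau_j,n]\,\mathcal N_{i_j}(n,X(n))x_j$ and a remainder. The remainder is at most $C\alpha F'(n)(1+|Y(n)|)$, where $F'$ is defined like $F$ with $f_{i_j}$ restarted from $1$ at $\tau_j$. By Lemma 1a, the conditional mean of $\alpha\sum_nF'(n)$ is at most $C\alpha(\ell+\sum_{k\ne i_j}f_k(\tau_j))$. By (13), this sum is $o_P(1)$.

The map $X\mapsto\mathcal N_i(n,X)x$ has Lipschitz constant $C|x|$, whatever the reward. Gronwall's inequality therefore gives

$$
\max_{l\le\ell}|Y(\tau_j+l)-Y_j^\circ(l)|\le e^{CU_j}|Y(\tau_j)|+o_P(1).\tag{17}
$$

In particular, $Y(\varrho_j)$ is bounded in probability, so (16) and (17) hold for each $j$ by induction.

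Since $Y_j^\circ(\ell)=Jz_j^\circ+o_P(1)$ and $|z_j^\circ|\le\mathcal H_{(j)}$, we can apply (9) with $z=z_j^\circ$. Uniformly on the regular interval following $\varrho_j$,

$$
|Y(n)-J\Lambda^{n-\varrho_j}z_j^\circ|\le C\epsilon'(e^{CU_j}+\mathcal H_{(j)})+o_P(1).
$$

As $Q$ is Hurwitz, the maximum of $|\Lambda^{n-\varrho_j}z_j^\circ|$ over this interval equals $\sup_u|e^{Qu}z_j^\circ|+o_P(1)$. Combining these estimates, we obtain on $\mathcal G$

$$
|\mathcal E_\alpha-\mathcal H^*|\le C\epsilon'(e^{CU^*}+\mathcal H^*)+o_P(1).\tag{18}
$$

*Part 3.* It remains to let $\eta\to0$. Give $[0,\infty]$ the metric $|a/(1+a)-b/(1+b)|$, which is at most $|a-b|/(1+b)$. Let $\mathsf d$ be the corresponding Prokhorov distance between laws. The tail bound in (14) is uniform in $\eta$, and $\epsilon'\to0$ as $\eta\to0$. Hence (15) and (18) imply

$$
\lim_{\eta\to0}\ \limsup_{\alpha\to0}\ \mathsf d(\mathcal E_\alpha,\mathcal H^\eta)=0.
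$$

The set of laws on $[0,\infty]$ is compact. By the last display, every subsequential limit of $\mathcal E_\alpha$ is the limit of $\mathcal H^\eta$ as $\eta\to0$. So both families converge, to the same law.

For $t=1$, write the distribution function of this law as $e^{-\mu(\epsilon)}$. By (14), $\mu_\eta\to\mu$ at its continuity points, and for general $t$ the limiting distribution function is $e^{-t\mu(\epsilon)}$. At these points, Theorem 2 gives

$$
1-e^{-t/C_\epsilon}\le1-e^{-t\mu(\epsilon)}\le C_\epsilon t\qquad\text{for all }t>0.
$$

Thus $0<\mu(\epsilon)<\infty$ there, and everywhere by monotonicity. ∎

**Remark 2.** Assumption (B1) enters Theorem 2a only through the tail bound on $f$ and the moment of the rewards. By Lemma 1a, that tail bound always holds with any $\kappa'\in(1,\kappa)$ in place of $\kappa$. So Theorem 2a holds with exponent $\kappa'$ without irreducibility, provided the rewards have a moment of order above $2\kappa'$. If $\kappa=\infty$ and all reward moments are finite, every polynomial horizon is admissible.

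## 4 Discussion

### 4.1 Trace Parameters and Network Design

The index $\kappa$ depends neither on the weights $q_i$ nor on the matrices $A(n)$. These affect the constant $\mu(\epsilon)$, but the order of the escape time is set by the agent with the heaviest trace tail. Under (B1) and (B3), adding better agents, or giving that agent a small fixed weight, does not change this order.

The $\lambda$-parameters do change it. Suppose that $\lambda_i$ is constant, and let $K_i^1(k)$ denote $K_i(k)$ computed with $\lambda_i=1$. Then $\kappa>k\ge1$ exactly when

$$
\lambda_i^k\operatorname{spr}K_i^1(k)<1,\qquad i=1,\dots,N.
$$

Each condition involves only one agent.

### 4.2 Other Algorithms and Limitations

The form of GTD2 was used to show that $Q$ is Hurwitz. Apart from this, the proofs use only that the updates are affine in the estimates and in the local trace, and that the rewards enter additively, with the $w$-recursion as in (2). They therefore also cover a fixed ratio between the two step sizes, and the TDC variants of [1], whenever the corresponding $Q$ is Hurwitz. We do not treat step size ratios tending to zero, or mean ODEs with several equilibria.

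## 5 An Example

Take two states, $\phi\equiv1$, $\gamma=0.85$ and $\lambda_i=q_i=1$. Let all entries of $P^{(i)}$ be $1/2$, and let both rows of $P$ be $(0.9,0.1)$. Then $G_i=-1$ and $H_i=1$, so (A6) holds. The multipliers are $1.53$ and $0.17$, and their logarithms are rationally independent. The index solves $1.53^\kappa+0.17^\kappa=2$, which gives $\kappa\approx1.55$.

With nondegenerate Gaussian rewards and any constant network satisfying (A2)–(A4), all our assumptions hold. The estimates leave any fixed bounded neighborhood of $\bar X$ after a number of iterations of order $\alpha^{-\kappa}$. For instance, (1) holds for $T_\alpha=\alpha^{-1/2}$, while for $T_\alpha=\alpha^{-3/5}$ the probability in (1) tends to one.

The same model shows why moment bounds cannot replace Theorem 1. Take $N=1$, zero rewards, $e(0)=1$, $X(0)\ne0$ and $0<\alpha<1$. Then

$$
X(k+1)=\begin{bmatrix}1&\alpha g_k\\-\alpha g_k&1-\alpha\end{bmatrix}X(k),\qquad g_k=0.15\,\rho(k)e(k).
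$$

This matrix is nonsingular, and its smallest singular value is at least $\alpha g_k-1$. With probability $2^{-n}$, the first $n$ transitions all lead to state 1. On this event $g_k\ge0.27\cdot1.53^k$, so $\log|X(n)|$ grows quadratically in $n$. Hence $\mathbb E|X(n)|^r\to\infty$ for every $r>0$, although $\{X(n)\}$ is tight for small $\alpha$. A similar separation of tightness from moments is given for least squares in [11].

## 6 Conclusion

We have proved tightness of the unprojected distributed GTD2($\lambda$) algorithms and determined the lifetime of their estimates. Under the stated conditions, this lifetime is of order $\alpha^{-\kappa}$ iterations and is asymptotically exponential. The exponent is fixed by the heaviest local trace, and the constant by the response of the network to one pulse. Further work could address separated time scales and emphatic traces, for which one affine recursion drives another.
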